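# Almost Everywhere Guarantees for Linearly Solvable Controllers under Mismatched Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly solvable optimal control obtains a feedback law from a linear partial differential equation, provided that the plant carries noise of a prescribed intensity $\lambda$. This paper determines what that feedback does when the noise is absent or has another intensity. The setting is a polynomial control-affine system with unconstrained inputs, a compact domain, an open target, a state cost that is positive off the target, and a generator in divergence form. The intensity $\lambda$ must satisfy an explicit smallness condition.

Multiply the feedback of any subsolution by $\kappa$ and the noise covariance by $\theta$. If $2\kappa\ge\max\{1,\theta\}$, then from almost every state where the subsolution is positive, the closed loop almost surely reaches the target without leaving the domain. The mean hitting time obeys a bound whose constant is independent of $\lambda$. For every other pair $(\kappa,\theta)$, one of these conclusions can fail. No convexity, ellipticity or controllability is assumed.

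On the noise-free plant, an exponential tail bound of sharp order compares the incurred cost with the approximate value function. For a sum of squares hierarchy, the mean excess of the truncated cost over the deterministic optimum tends to zero as the degree grows and then $\lambda\to0$. It is $O(\lambda^{2/3})$ for almost every small offset of the domain and target boundaries, and an example attains this order.

## 1. Introduction

A feedback law is useful only if it tolerates errors in the model used to design it. Optimal regulators are known to do so in one respect: their gain may be halved, or increased without limit, and the value function remains a Lyapunov function [6]. This paper concerns errors in the noise model, which enter through the second derivatives of the value function.

When noise and control act through the same channels with matched weights, a logarithmic transformation makes the Hamilton–Jacobi–Bellman (HJB) equation linear [5, 9, 18]. Leong, Horowitz and Burdick [13] compute polynomial subsolutions $\Psi$ of this equation by sum of squares (SOS) programming, and use $V_u=-\lambda\log\Psi$ as a stochastic control Lyapunov function. They also propose to control a deterministic plant by adding fictitious noise of covariance $\Sigma$ at the design stage. Their stability result for that plant [13, Sec. 5] requires $\mathrm{Tr}(\Sigma\nabla^2V_u)\ge0$. This is a convexity condition. It typically fails on the ridges where two routes to the target compete, and there $V_u$ can increase along noise-free trajectories. The question addressed here is what the controller does without that condition, and more generally how wrong the noise level may be.

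A second approach to stability uses the density functions of Rantzer [16], which certify convergence from almost every initial state. They allow convex synthesis [15], extend to diffusions [19], and have been constructed for navigation functions [14]. Korda, Henrion and Jones [10] use polynomial densities to obtain asymptotically optimal rational controllers for discounted problems with bounded inputs, under technical hypotheses and without a rate. Elamvazhuthi, Gadginmath and Pasqualetti [4] obtain time-varying deterministic feedback by reversing a diffusion, with steering guarantees for controllable driftless systems and stable controllable linear systems.

Near-optimal smooth feedback can also be obtained by regularizing the deterministic value function. Kunisch and Vásquez-Varas [12] prove convergence of the closed-loop cost for infinite horizon problems, assuming a Hölder exponent above $1/2$ and a Lyapunov-type condition. Rates for vanishing viscosity, such as [2] and, with state constraints, [7], compare value functions for coercive Hamiltonians. They do not estimate the cost of the viscous feedback on the noise-free plant.

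This paper connects the linear HJB equation with density functions. Under Assumption 1 below, with the generator in divergence form and $\lambda$ small enough, it proves the following.

1. At gain $\kappa\ge1/2$, the power $\Psi^{2\kappa}$ of any subsolution is a density for the noise-free closed loop. Almost every state with $\Psi>0$ therefore reaches the target, with no trace condition (Theorem 8). At unit gain the cost obeys a sharp tail bound (Theorem 9).
2. The controllers of an SOS hierarchy are asymptotically optimal for the noise-free plant, in the mean of the truncated cost, even if the value function is discontinuous or infinite. In the limit of large degree the error is $O(\lambda^{2/3})$ for almost every small offset of the boundaries (Theorem 11). This exponent is optimal (Proposition 14).
3. If the plant has $\theta$ times the design covariance, the guarantee persists, with a uniform bound on the mean hitting time, exactly when $2\kappa\ge\max\{1,\theta\}$ (Theorem 12 and Proposition 13). The nominal controller thus tolerates every noise covariance from zero to twice its design value.

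The results concern reaching an open target, such as a neighborhood of the origin. No bound on the required SOS degree is claimed.

Section 2 collects background, and Section 3 defines the relaxation and its controller. Section 4 analyzes the noise-free plant, and Section 5 treats other noise levels. Section 6 gives the examples that establish sharpness. Section 7 concludes.

## 2. Background

This section fixes the control problem and recalls the tools used later.

### 2.1. Notation

The Lebesgue measure of $E$ is $|E|$. We write $a\wedge b=\min\{a,b\}$ and $a_\pm=\max\{\pm a,0\}$. For a matrix field, $\operatorname{div}\Sigma$ has entries $\sum_j\partial_j\Sigma_{ij}$. Constants $C$ depend on the problem data, and constants $C_M$ also on a cost level $M$. Neither depends on $\lambda$ or $\Psi$.

### 2.2. Linear HJB Equation

Consider the system and running cost
$$\dot x=f(x)+G(x)u,\qquad \ell=q(x)+\tfrac12|u|^2,\tag{1}$$
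with $x\in\mathbb R^n$ and unconstrained $u$. A control weight $R\succ0$ is absorbed by replacing $G$ with $GR^{-1/2}$. The state must stay in $\Omega=\{g_1>0,\dots,g_l>0\}$ until it enters the target $\mathcal T=\Omega\cap\{h>0\}$.

**Assumption 1.** The data $f,G,q,h,g_i$ are polynomial, and $K=\{g_1\ge0,\dots,g_l\ge0\}$ is compact. Moreover $q\ge0$ on $K$ and $q>0$ on $K\cap\{h\le0\}$.

This assumption is in force throughout. Put $K_r=K\cap\{h\le r\}$, and fix $r_0\in(0,1]$ and $q_0>0$ with $q\ge q_0$ on $K_{r_0}$. We always take $0<\lambda\le r_0$, and set
$$\beta=\max_{K_{r_0}}\frac{(\operatorname{div}f)_-}{q}.$$
When a proof needs globally defined flows, $f,G,q$ are cut off smoothly outside a neighborhood of $K$.

For $r\ge0$, let $V^0_r(x)$ be the infimum of $\int_0^T\ell\,dt$ over $T\ge0$ and piecewise continuous controls whose trajectory from $x$ satisfies $g_i(x_t)>r$ for all $i,t$ and $h(x_T)>r$. An empty infimum is $\infty$. The deterministic value function is $V^0=V^0_0$.

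Let $\Sigma=\lambda GG^T$, and consider for $\theta\ge0$ the plants
$$dx_t=\Big(f+Gu+\frac\theta2\operatorname{div}\Sigma\Big)dt+\sqrt{\theta\lambda}\,G\,d\omega_t,\tag{2}$$
where $\omega$ is a standard Brownian motion. The plant $\theta=0$ is (1), and the design model is $\theta=1$. Under $V=-\lambda\log\Psi$, the HJB equation of the design model becomes
$$\lambda\mathcal L\Psi=q\Psi,\qquad \mathcal L\Psi=f\cdot\nabla\Psi+\tfrac12\operatorname{div}(\Sigma\nabla\Psi).\tag{3}$$

*Remark 2.* Equation (3) is the equation of [13] when $\operatorname{div}\Sigma=0$, for example when $G$ is constant. In general the correction is necessary. Take $f=0$ and $G=(-x_2,x_1)^T$ in a disc of radius two, with target $|x|>1$. For large $N$, the function $|x|^{2N}$ is a subsolution of the uncorrected equation, although no control in (1) can change $|x|$.

### 2.3. Density Functions

The following is a quantitative form of Rantzer's argument [16].

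**Lemma 3.** *Let $X$ be a smooth vector field and $m>0$ a smooth function on an open set $U$. Suppose that $\operatorname{div}(mX)\ge\gamma m$ on a relatively closed set $A\subset U$. Let $A_t$ be the set of states whose trajectory exists and stays in $A$ on $[0,t]$. Then, for measurable $\varphi\ge0$,*
$$\int_{A_t}\varphi(x_t)\,m(x)\,dx\le e^{-\gamma t}\int_A\varphi\,m\,dx.$$

*Proof.* Let $j_t$ be the Jacobian determinant of the flow. Liouville's formula gives $\frac d{dt}[m(x_t)j_t]=\operatorname{div}(mX)(x_t)\,j_t$. Hence $m(x_t)j_t\ge e^{\gamma t}m(x)$ on $A_t$. The flow maps $A_t$ injectively into $A$, so a change of variables gives the claim. ∎

### 2.4. SOS Programming

For a set $S$ given by finitely many polynomial inequalities, let $P_d(S)$ be its preordering truncated at degree $d$. Its elements are sums of terms of degree at most $d$, each a square times a product of defining polynomials. Schmüdgen's theorem [17] states that a polynomial strictly positive on a compact $S$ belongs to $P_d(S)$ for some $d$.

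## 3. SOS Relaxation of the Linear HJB Equation

The relaxation follows [13], with two changes to the boundary conditions. The target has interior, and leaving the domain is forbidden.

### 3.1. Subsolutions

**Definition 4.** A *subsolution* is a smooth function $\Psi$ on $\mathbb R^n$ such that
$$\lambda\mathcal L\Psi\ge q\Psi\ \text{ and }\ \Psi\le1\ \text{ on }K_\lambda,\qquad \Psi\le0\ \text{ on }K_\lambda\setminus\Omega.\tag{4}$$
The *desirability function* $\Psi^*$ is the pointwise supremum on $K_\lambda$ of all subsolutions.

Zero is a subsolution, so $0\le\Psi^*\le1$. The inequalities extend a little way into the target, which will give an energy bound uniform in $\Psi$. If a function satisfies the first two and is at most $c\ge0$ on $K_\lambda\setminus\Omega$, as with a finite exit penalty, then subtracting $c$ gives a subsolution.

### 3.2. SOS Program

Over polynomials of degree at most $d$, consider
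$$\begin{aligned}\sup_\Psi\ &\int_{K_\lambda}\Psi\,dx\\ \text{s.t. }\ &\lambda\mathcal L\Psi-q\Psi\in P_d(K_\lambda),\qquad 1-\Psi\in P_d(K_\lambda),\\ &-\Psi\in P_d(K_\lambda\cap\{-g_i\ge0\}),\quad i=1,\dots,l.\end{aligned}\tag{5}$$
Given the Lebesgue moments of $K_\lambda$, this is a semidefinite program, and it is always feasible. Let $\Psi^d$ be any feasible point whose objective is within $1/d$ of the supremum.

### 3.3. Controller Synthesis

For a subsolution $\Psi$, define
$$U=\Omega\cap\{\Psi>0,\ h<\lambda/3\},\qquad A=U\cap\{h\le0\},\qquad u_\Psi=\lambda\frac{G^T\nabla\Psi}{\Psi}.$$
The controller with gain $\kappa>0$ is $u=\kappa u_\Psi$ on $U$. Let $\tau$ be the exit time of the closed-loop trajectory from $A$. The trajectory *succeeds* if $\tau<\infty$ and it remains in $U$ beyond time $\tau$. It then enters $\mathcal T$ without having left $\Omega$.

For $c>0$, the set $K_0\cap\{\Psi\ge c\}$ is a compact subset of $U$. Therefore
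$$\tau<\infty\ \text{ and }\ \inf_{t<\tau}\Psi(x_t)>0\quad\Longrightarrow\quad\text{success}.\tag{6}$$

On $A$, put $V_u=-\lambda\log\Psi$. Let $J=\int_0^\tau\ell\,dt$ be the cost on the noise-free plant with $\kappa=1$, and set $J=\infty$ if the trajectory does not succeed. Extend $V_u$ and $J$ by zero on $\mathcal T$ and by $\infty$ on the rest of $\Omega$. Then $J\ge V^0$.

## 4. Analysis

This section treats the noise-free plant. After two facts about subsolutions, it proves almost everywhere success, bounds the cost by $V_u$, and compares the cost with $V^0$.

### 4.1. Properties of Subsolutions

The first fact is an estimate of Caccioppoli type.

**Lemma 5.** *Every subsolution satisfies*
$$\int_{\Omega\cap\{\Psi>0,\ h<2\lambda/3\}}\Big(q\Psi^2+\frac{\lambda^2}2|G^T\nabla\Psi|^2\Big)dx\le C\lambda.$$

*Proof.* On a line parallel to the $i$th axis, $h$ is constant or has at most $\deg h$ monotone pieces. Each piece contributes at most $\lambda$ to the integral of $|\partial_ih|$ over $\{0<h<\lambda\}$. Thus
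$$\int_{K\cap\{0<h<\lambda\}}|\nabla h|\,dx\le C\lambda.\tag{7}$$

Let $\chi=1\wedge3(1-h/\lambda)_+$ and $w=\chi\Psi_+$. The function $w$ vanishes on $\partial\Omega$, so its extension by zero is Lipschitz. Multiplying $\lambda\mathcal L\Psi\ge q\Psi$ by $\chi w$ and integrating by parts gives
$$\int_\Omega\Big(qw^2+\frac{\lambda^2}2|G^T\nabla w|^2\Big)\le\int_\Omega\Big(\frac{\lambda^2}2\Psi_+^2|G^T\nabla\chi|^2-\lambda\Psi_+^2\chi f\cdot\nabla\chi-\frac\lambda2w^2\operatorname{div}f\Big).$$
Here $\Psi_+\le1$ on $K_\lambda$, and $\lambda|\nabla\chi|\le3|\nabla h|\mathbf 1_{\{0<h<\lambda\}}$ almost everywhere. By (7), the right side is at most $C\lambda$. ∎

The second fact is a routine approximation argument.

**Proposition 6.** *Every $C^2$ function satisfying (4) is at most $\Psi^*$ on $K_\lambda$. Moreover $\Psi^d\to\Psi^*$ in $L^1(K_\lambda)$.*

*Proof.* If $\Psi\in C^2$ satisfies (4), then $\Psi-\epsilon$ satisfies all three inequalities strictly, because $q\ge q_0$. So does any polynomial close enough to it in $C^2$. By Schmüdgen's theorem, that polynomial is feasible in (5) for large $d$. This proves the first claim and shows that $\liminf_d\int\Psi^d\ge\int\Psi$.

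Given subsolutions $\Psi_1,\dots,\Psi_N$, let
$$\Psi=\epsilon\log\Big(\frac1N\sum_je^{\Psi_j/\epsilon}\Big).$$
This is a convex function of $(\Psi_j)$ that vanishes at zero and has partial derivatives $a_j\ge0$. Hence $\lambda\mathcal L\Psi\ge q\sum_ja_j\Psi_j\ge q\Psi$. It lies between $\max_j\Psi_j-\epsilon\log N$ and $\max_j\Psi_j$, so it is a subsolution.

By Lindelöf's property, $\Psi^*$ is the supremum of countably many subsolutions. Monotone convergence now gives $\int\Psi^d\to\int\Psi^*$. Since $\Psi^d\le\Psi^*$, this is convergence in $L^1$. ∎

### 4.2. Powers of Subsolutions are Densities

Removing the noise leaves an uncompensated second-order term in $\dot V_u$. The same term appears in the divergence of the closed-loop field, so it can be accounted for as a change of volume.

**Proposition 7.** *Let $\Psi$ be a subsolution and $F_\kappa=f+\kappa Gu_\Psi$. On $U$,*
$$\operatorname{div}(\Psi^{2\kappa}F_\kappa)\ge\frac{2\kappa}\lambda\Big(q+\big(\kappa-\tfrac12\big)|u_\Psi|^2+\frac\lambda{2\kappa}\operatorname{div}f\Big)\Psi^{2\kappa}.$$

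*Proof.* The divergence of $\Psi^{2\kappa}F_\kappa=\Psi^{2\kappa}f+\kappa\Psi^{2\kappa-1}\Sigma\nabla\Psi$ equals
$$\Psi^{2\kappa}\operatorname{div}f+2\kappa\Psi^{2\kappa-1}\mathcal L\Psi+\kappa(2\kappa-1)\lambda\Psi^{2\kappa-2}|G^T\nabla\Psi|^2.$$
Apply (4). ∎

The controller is singular where $\Psi=0$, so one must also show that trajectories avoid that set.

**Theorem 8.** *Let $\Psi$ be a subsolution and $\kappa\ge1/2$. Suppose that $2\kappa q+\lambda\operatorname{div}f>0$ on $K_\lambda$. Then the trajectory of (1) under $u=\kappa u_\Psi$ succeeds from almost every $x\in A$.*

*Proof.* By Proposition 7, Lemma 3 applies with $m=\Psi^{2\kappa}$ and $\gamma=\min_{K_\lambda}(2\kappa q/\lambda+\operatorname{div}f)>0$. Integration in $t$ gives
$$\int_A\Psi^{2\kappa}(x)\int_0^{\tau(x)}\varphi(x_t)\,dt\,dx\le\frac1\gamma\int_A\varphi\,\Psi^{2\kappa}dx.\tag{8}$$
Take $\varphi=1/\Psi$. The right side is finite because $2\kappa\ge1$. Thus $\int_0^\tau dt/\Psi(x_t)<\infty$ for almost every $x$, and $\Psi\le1$ then gives $\tau<\infty$. Finally,
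$$\frac d{dt}\log\Psi(x_t)\ge-\frac{\max_K|f\cdot\nabla\Psi|}{\Psi(x_t)},$$
so $\Psi(x_t)$ is bounded away from zero on $[0,\tau)$. Apply (6). ∎

### 4.3. Bound on the Trajectory Cost

The inequality $J\le V_u$ can fail on the noise-free plant, as Section 6.2 shows. The next theorem limits the set on which it fails.

**Theorem 9.** *Suppose that $\lambda\beta<2$. For every subsolution and all $v,s\ge0$,*
$$\big|\{x\in\Omega:\ V_u(x)\le v,\ J(x)>v+s\}\big|\le C\lambda\,e^{\beta(v+s)}e^{-2s/\lambda}.\tag{9}$$
*Consequently, for every $M>0$,*
$$\int_\Omega(J\wedge M-V_u\wedge M)_+\,dx\le C_M\lambda.\tag{10}$$

*Proof.* Let $\ell=q+\frac12|u_\Psi|^2$, which is at least $q_0$ on $U$. Along the field $X=F_1/\ell$, elapsed time equals accumulated cost. With $m=\ell\Psi^2$, Proposition 7 gives $\operatorname{div}(mX)\ge(2/\lambda-\beta)m$.

A state with $v+s<J<\infty$ belongs to the set $A_{v+s}$ for this field, and $J<\infty$ almost everywhere on $A$ by Theorem 8. Lemmas 3 and 5 therefore give
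$$\int_{A\cap\{J>v+s\}}\ell\Psi^2dx\le C\lambda\,e^{-(2/\lambda-\beta)(v+s)}.$$
The set in (9) lies in $A$, and on it $\ell\Psi^2\ge q_0e^{-2v/\lambda}$. This proves (9). The left side of (10) equals $\int_0^M|\{V_u\le v<J\}|\,dv$, so (10) follows by taking $s=0$. ∎

### 4.4. Suboptimality of the Controllers

Define the mean excess cost, and the price of keeping a clearance $r$ from the boundaries, by
$$\mathcal R_M(\Psi)=\int_\Omega(J\wedge M-V^0\wedge M)\,dx,\qquad \pi_M(r)=\int_\Omega(V_r^0\wedge M-V^0\wedge M)\,dx.$$
Both integrands are nonnegative. Truncation is needed because $V^0$ may be infinite.

Let $V^*=-\lambda\log\Psi^*$ on $\Omega\setminus\mathcal T$ and $V^*=0$ on $\mathcal T$. We bound local averages of $V^*$ by carrying a small cloud of states along one open-loop control. The error contains the Fisher information of the cloud, as in the fluid formulation of Schrödinger bridges [3].

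Fix a smooth $a\ge0$ supported in the unit ball with $\int a^2=1$, and put $\rho_\delta(y)=\delta^{-n}a(y/\delta)^2$.

**Lemma 10.** *For each $M>0$ there is a constant $C_M$ with the following property. Let $(x_t)_{0\le t\le T}$ be a trajectory of (1) with a piecewise continuous control, cost $I\le M$ and duration $T\le M/q_0$. Let $0<\delta\le1$. Suppose that the closed balls of radius $C_M\delta$ about the points $x_t$ lie in $\Omega$, and that $h>\lambda$ on the last ball. Then*
$$\int V^*(y)\rho_\delta(y-x_0)\,dy\le I+C_M\Big(\delta+\frac{\lambda^2}{\delta^2}+\lambda\log\frac2\delta\Big).$$

*Proof.* Denote the control by $v_t$ and extend it by zero to $[0,T+\delta]$. The duration and $\int|v_t|dt$ are bounded in terms of $M$. By Gronwall's inequality, so are the first two derivatives of the flow of $f+Gv_t$ and of its inverse.

Write $\sigma_t^2$ for the density obtained by transporting $\rho_\delta(\cdot-x_0)$ along this flow. The change of variables formula gives $\int|\nabla\sigma_t|^2\le C_M\delta^{-2}$. For $C_M$ large enough, $\sigma_t$ is supported in the ball about $x_{t\wedge T}$.

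*Construction of subsolutions.* Choose smooth functions $\eta,\zeta$ with values in $[0,1]$. The function $\eta$ has compact support in $\{h>\lambda\}$ and equals one on the last ball. The function $\zeta$ vanishes on all the balls and equals one outside $\Omega$. For large $N$, the potential $k_N=q/\lambda+N\zeta$ is nonnegative. With $Y$ the diffusion generated by $\mathcal L$, set
$$\psi_N(t,y)=\mathbb E_y\Big[\eta(Y_t)e^{-\int_0^tk_N(Y_s)ds}\Big],\qquad\bar\psi_N=\frac1{T+1}\int_0^{T+1}\psi_N\,dt.$$
For smooth bounded data with bounded derivatives, this Feynman–Kac function is a classical solution of $\partial_t\psi_N=(\mathcal L-k_N)\psi_N$, with no ellipticity required [11, Sec. 2.9].

Since $\eta=0$ on $K_\lambda$, integration in $t$ gives $\lambda\mathcal L\bar\psi_N\ge q\bar\psi_N$ there. Also $0\le\bar\psi_N\le1$. On $K\setminus\Omega$ the functions $\bar\psi_N$ decrease to zero, uniformly by Dini's theorem. Subtract their maxima over that set and apply Proposition 6. This yields
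$$V^*\le\lim_N(-\lambda\log\bar\psi_N)\quad\text{on }\Omega.\tag{11}$$

*Estimate along the cloud.* Fix $S\in[T,T+\delta]$ and $\epsilon>0$, and let $W(t,y)=-\lambda\log(\psi_N(S-t,y)+\epsilon)$. On the balls,
$$\partial_tW+f\cdot\nabla W\ge-q+\tfrac12|G^T\nabla W|^2-\tfrac12\operatorname{div}(\Sigma\nabla W).$$
Put $Z=\sigma_tG^T\nabla W$. Integration by parts and completion of the square give
$$\begin{aligned}\frac d{dt}\int W\sigma_t^2&\ge\int\Big(-q\sigma_t^2+\tfrac12|Z|^2+Z\cdot(\sigma_tv_t+\lambda G^T\nabla\sigma_t)\Big)\\&\ge-\int\Big(q\sigma_t^2+\tfrac12|\sigma_tv_t+\lambda G^T\nabla\sigma_t|^2\Big).\end{aligned}$$
The cross term in the last integral is $-\frac\lambda2\int\sigma_t^2\operatorname{div}(Gv_t)$, whose absolute value is at most $C\lambda|v_t|$. Moreover $W(S,\cdot)\le0$ on the support of $\sigma_S$. Integrating over $[0,S]$ and letting $\epsilon\downarrow0$ gives
$$\int-\lambda\log\psi_N(S,y)\,\sigma_0^2(y)\,dy\le I+C_M(\delta+\lambda+\lambda^2/\delta^2).$$

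Finally, $\bar\psi_N\ge(T+1)^{-1}\int_T^{T+\delta}\psi_N\,dS$. By Jensen's inequality the same bound holds for $\bar\psi_N$, with the additional term $\lambda\log((T+1)/\delta)$. It is independent of $N$, so (11) and monotone convergence complete the proof. ∎

**Theorem 11.** *For every $M>0$ and all sufficiently small $\lambda$,*
$$\limsup_{d\to\infty}\mathcal R_M(\Psi^d)\le\pi_M(C_M\lambda^{2/3})+C_M\lambda^{2/3}.\tag{12}$$
*The right side tends to zero as $\lambda\to0$. Furthermore, for almost every offset $r\in(0,r_0)$, the problem defined by $g_i-r$ and $h-r$ satisfies*
$$\limsup_{d\to\infty}\mathcal R_M(\Psi^d)=O(\lambda^{2/3})\quad\text{for every }M.$$

*Proof.* Let $\delta=\lambda^{2/3}$ and $s=C'_M\delta$, with $C'_M$ large and $\lambda$ small enough that $s\le r_0$ and $\lambda\beta<2$.

If $V_s^0(x)<M$, choose a trajectory with clearance $s$ and cost below $M\wedge(V^0_s(x)+\delta)$. Stop it when first $h\ge s$. Its duration is at most $M/q_0$. Since $g_i$ and $h$ are Lipschitz near $K$, the choice of $C'_M$ ensures the hypotheses of Lemma 10.

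Extend $(M-V^*)_+$ by zero outside $\Omega$. The lemma gives
$$\int(M-V^*(y))_+\,\rho_\delta(y-x)\,dy\ge(M-V^0_s(x))_+-C_M\delta.$$
This also holds trivially when $V_s^0(x)\ge M$. Integration over $x\in\Omega$ yields
$$\int_\Omega V^*\wedge M\le\int_\Omega V_s^0\wedge M+C_M\delta.$$
By Proposition 6, the functions $V_u\wedge M$ belonging to $\Psi^d$ converge in $L^1$ to $V^*\wedge M$. Combining this with (10) proves (12).

Every trajectory admitted in the definition of $V^0$ has positive clearance. Hence $V_r^0\downarrow V^0$ and $\pi_M(r)\to0$ as $r\downarrow0$.

For the problem with offset $r$, the price of clearance $s$ is $\pi_M(r+s)-\pi_M(r)$. The function $\pi_M$ is monotone, so it is differentiable at almost every $r$, simultaneously for all integers $M$. At such $r$ the price is $O(s)$. It is nondecreasing in $M$, so the conclusion holds for all $M$. ∎

## 5. Plants with Other Noise Levels

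At $\theta=1$ the controller is certified by the Lyapunov function $V_u$, and at $\theta=0$ by the density $\Psi^{2\kappa}$. Other noise levels are handled by a relative entropy with respect to $\Psi^p$, where $p=2\kappa/|1-\theta|$. Testing a Fokker–Planck equation with the logarithm of its solution is a standard device [1]. This choice of $p$ is what produces the exact margins.

**Theorem 12.** *Let $\theta\ge0$ and $2\kappa\ge\max\{1,\theta\}$. Let $\Psi$ be a subsolution, and suppose that*
$$q+\frac{\lambda|1-\theta|}{2\kappa}\operatorname{div}f\ge q_*>0\quad\text{on }K_\lambda.$$
*Then, from almost every $x\in A$, the trajectory of (2) under $u=\kappa u_\Psi$ succeeds almost surely. For every smooth probability density $\rho$ with compact support in $A$,*
$$\int\mathbb E_x[\tau]\,\rho\,dx\le C\Big(\int V_u\,\rho\,dx+\lambda+\lambda\int\rho\,(\log\rho)_+dx\Big),\tag{13}$$
*where $C$ depends only on the problem data and on $\kappa,\theta,q_*$.*

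*Proof.* If $\theta=1$, the closed-loop generator applied to $-\lambda\log\Psi$ is at most $-q-(\kappa-\frac12)|u_\Psi|^2\le-q_*$. The usual supermartingale argument gives $\mathbb E_x\tau\le V_u(x)/q_*$ and shows that $V_u(x_t)$ is almost surely bounded. Then (6) applies.

Now let $\theta\ne1$. Put $p=2\kappa/|1-\theta|\ge1$ and $\gamma=pq_*/\lambda$. In the argument, $\rho$ may have compact support anywhere in $U$.

*Step 1: removing the boundaries.* Regard a large cube containing the supports of $f$ and $G$, and a neighborhood of $K$, as a torus $\mathbb T$. Let $\chi=\chi_0(h/\lambda)$, where $\chi_0$ is a fixed smooth function that decreases from one on $(-\infty,1/3]$ to zero on $[2/3,\infty)$. Set
$$\Gamma=\mathcal L(\chi\Psi)-\chi\mathcal L\Psi=\Psi\mathcal L\chi+\nabla\chi\cdot\Sigma\nabla\Psi.$$
This vanishes unless $\lambda/3<h<2\lambda/3$. On $\Omega\cap\{\Psi>0\}$,
$$|\Gamma|\le C\big(1+|\nabla h|/\lambda+|\nabla h|\,|G^T\nabla\Psi|\big).$$
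By (7), Lemma 5 and the Cauchy–Schwarz inequality, the integral of $|\Gamma|$ over that set is at most $C$.

For $0<\epsilon\le1/3$, choose a smooth $\zeta\ge0$ supported in $\mathcal T$, with $\int\zeta\le C$ and $\zeta\ge p|\Gamma|$ on the compact set $\Omega\cap\{\chi\Psi\ge\epsilon\}$. Let $\eta_\epsilon$ be smooth and convex, with $\eta_\epsilon(s)=2\epsilon$ for $s\le\epsilon$ and $\eta_\epsilon(s)=s$ for $s\ge3\epsilon$. Define $\Psi_\epsilon=\eta_\epsilon(\chi\Psi)$ on $\Omega$ and $\Psi_\epsilon=2\epsilon$ elsewhere. This function is smooth on $\mathbb T$, because $\chi\Psi\le0$ on $\partial\Omega$, and $2\epsilon\le\Psi_\epsilon\le1$.

On $\Omega$, convexity gives $\mathcal L\Psi_\epsilon\ge\eta_\epsilon'(\chi\Psi)\mathcal L(\chi\Psi)$. Also $0\le\eta'_\epsilon\le1$ and $|\eta_\epsilon(s)-s\eta_\epsilon'(s)|\le3\epsilon$. Fix $\sigma\in(0,1)$. For all small $\epsilon$, these facts and (4) imply
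$$p\,\frac{\mathcal L\Psi_\epsilon}{\Psi_\epsilon}+\operatorname{div}f\ge\gamma-k\ \text{ on }\mathbb T,\qquad k=\frac{\zeta+\sigma}{\Psi_\epsilon}.\tag{14}$$

*Step 2: the entropy inequality.* Let $w=\log\Psi_\epsilon$ and
$$\mathcal A_\nu\phi=(f+\kappa\Sigma\nabla w)\cdot\nabla\phi+\frac\theta2\operatorname{div}(\Sigma\nabla\phi)+\nu\Delta\phi.$$
For $\nu>0$ this operator is uniformly elliptic. Since $k>0$, the equation $k\mu-\mathcal A_\nu^*\mu=\rho$ has a smooth positive solution on $\mathbb T$. For smooth $\phi$,
$$\int\mu\,(k\phi-\mathcal A_\nu\phi)=\int\rho\,\phi.\tag{15}$$
In particular $\int k\mu=1$.

Take $\phi=\log\mu-pw$, and put $\xi=\sqrt\lambda\,G^T\nabla w$ and $z=\sqrt\lambda\,G^T\nabla\log\mu$. Integration by parts gives
$$\int\mu\,\mathcal A_0\log\mu=\int\mu\Big(-\operatorname{div}f+\kappa\,\xi\cdot z-\frac\theta2|z|^2\Big),$$
$$\int\mu\,\mathcal A_0w=\int\mu\Big(\frac{\mathcal L\Psi_\epsilon}{\Psi_\epsilon}+\big(\kappa-\tfrac12\big)|\xi|^2+\frac{1-\theta}2\,\xi\cdot z\Big).$$
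By (14), $-\int\mu\,\mathcal A_0\phi\ge\int\mu(\gamma-k+Q)$, where
$$Q=p\big(\kappa-\tfrac12\big)|\xi|^2+\Big(\frac{p(1-\theta)}2-\kappa\Big)\xi\cdot z+\frac\theta2|z|^2.$$

If $\theta<1$, the cross term vanishes and $Q\ge0$. If $\theta>1$, the cross term is $-2\kappa\,\xi\cdot z$. Then $Q\ge0$ provided that $(2\kappa-1)\theta\ge2\kappa(\theta-1)$, which is the condition $2\kappa\ge\theta$.

In addition, $-\nu\int\mu\Delta\phi\ge-\nu p\|\Delta w\|_\infty\int\mu$. For small $\nu$, (15) therefore gives
$$\frac\gamma2\int\mu+\int k\mu\phi\le1+\int\rho\phi.$$
We now use three pointwise bounds:

- $\rho\log\mu\le\gamma\mu/4+\rho\log(4\rho/\gamma)$;
- $\Psi_\epsilon\ge\Psi$ on $U$;
- $k\mu\phi_-=k\Psi_\epsilon^p e^\phi\phi_-\le\zeta+\sigma$, since $p\ge1$.

They yield
$$\frac\gamma4\int\mu+\int k\mu\phi_+\le B:=C+\int\rho\log\frac{4\rho}\gamma-p\int\rho\log\Psi.\tag{16}$$
The number $B$ is independent of $\sigma,\epsilon,\nu$. Splitting $\mathbb T$ into $\{\phi\le N\}$ and $\{\phi>N\}$ shows that, for every $N>0$,
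$$\int\frac{\sigma\mu}{\Psi_\epsilon}\le\sigma e^N|\mathbb T|+\frac BN.\tag{17}$$

*Step 3: return to the closed loop.* Let $X^\nu$ be the diffusion with generator $\mathcal A_\nu$ and initial density $\rho$. For continuous $\varphi$,
$$\int\varphi\,\mu=\mathbb E\int_0^\infty\varphi(X_t^\nu)\,e^{-\int_0^tk(X^\nu_s)ds}dt.$$
The coefficients are smooth and $k\ge\sigma$, so the right side converges as $\nu\to0$ to the same expression for $X^0$.

Until it leaves $A\cap\{\Psi>3\epsilon\}$, the process $X^0$ is the closed loop and $k=\sigma/\Psi$. These exit times increase to $\tau$ as $\epsilon\downarrow0$. Hence (17) gives
$$\mathbb E\Big[1-\exp\Big(-\sigma\int_0^\tau\frac{dt}{\Psi(x_t)}\Big)\Big]\le\sigma e^N|\mathbb T|+\frac BN.$$
Letting $\sigma\to0$ and then $N\to\infty$ shows that $\int_0^\tau dt/\Psi(x_t)<\infty$ almost surely. The same limits in $\nu,\epsilon,\sigma$ applied to (16) give $\mathbb E\tau\le4B/\gamma$, which proves (13).

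It remains to bound $\Psi(x_t)$ from below. By Itô's formula, the drift of $\log\Psi(x_t)$ is
$$\frac{f\cdot\nabla\Psi+\frac\theta2\operatorname{div}(\Sigma\nabla\Psi)}\Psi+\Big(\kappa-\frac\theta2\Big)\frac{|u_\Psi|^2}\lambda\ge-\frac{c_\Psi}\Psi$$
for some finite $c_\Psi$. Its time integral is thus bounded below on $[0,\tau)$. Since $\log\Psi\le0$, the local martingale part is bounded above on almost every path. A continuous local martingale is a time-changed Brownian motion, so it is then also bounded below. Hence $\inf_{t<\tau}\Psi(x_t)>0$, and (6) gives success.

Countably many sets $\{\rho>0\}$ cover $U$, so the conclusion holds from almost every $x\in A$. ∎

## 6. Examples

Three examples show that the margins, the tail bound and the exponent $2/3$ cannot be improved.

### 6.1. Scalar System with Adverse Drift

**Proposition 13.** *Let $\kappa>0$ and $\theta\ge0$ satisfy $2\kappa<\max\{1,\theta\}$. Then the conclusion of Theorem 12 fails for a system with $\operatorname{div}f=0$. If $\theta=0$ or $\theta>2\kappa$, almost sure success fails on an interval for all small $\lambda$. In the remaining case, (13) fails as $\lambda\to0$.*

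*Proof.* Take $f=G=1$, $\Omega=(-1,1)$, $h=-x$ and $q=b^2/2-b$, with $b>2$. For $\lambda<1$,
$$\Psi=e^{-b(x+\lambda)/\lambda}-e^{-b(1+\lambda)/\lambda}$$
is a subsolution. It has $A=[0,1)$ and $u_\Psi=-b/(1-e^{-b(1-x)/\lambda})$.

Suppose that $\theta>2\kappa$. Near zero, $y=1-x$ has drift $\kappa\lambda/y+O(1)$ and variance rate $\theta\lambda$. Its scale density is comparable to $y^{-2\kappa/\theta}$, which is integrable. From every $x\in(0,1)$, the trajectory therefore tends to the forbidden boundary before reaching the target with positive probability [8].

Otherwise $\kappa<1/2$, and we choose $b$ with $\kappa b<1$. For small $\lambda$, the drift $1+\kappa u_\Psi$ is positive on $[0,1/2]$. If $\theta=0$, no state in $A$ reaches the target.

If $\theta>0$, reaching the target from $x\ge1/4$ by a fixed time requires an oscillation of $\sqrt{\theta\lambda}\,\omega$ of at least $1/4$. The probability of this tends to zero with $\lambda$. For fixed $\rho$ supported in $(1/4,1/2)$, the left side of (13) thus diverges while the right side stays bounded. ∎

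### 6.2. Scalar System with Two Exits

Take $\dot x=-bx+u$, $\Omega=(-2,2)$, $h=x^2-1$ and $q=1/2$. Let $\Psi$ be the even solution of (3) with $\Psi(\sqrt{1+\lambda})=1$. It is positive and increases in $|x|$, so it is a subsolution.

The origin is an equilibrium of the noise-free closed loop, so the exceptional set in Theorem 8 can be nonempty. Since $\Psi''(0)=\Psi(0)/\lambda^2$,
$$F_\kappa'(0)=\frac\kappa\lambda-b=\frac{2\kappa q+\lambda\operatorname{div}f}\lambda.$$
If this number is negative, the origin attracts an interval. The threshold in Theorem 8 is therefore sharp.

For $b=0$, the function $\Psi$ is proportional to $\cosh(x/\lambda)$. Then $V_u$ is strictly concave on $A$, so the trace condition fails at every point of $A$. For small $\lambda$ one has $V_u\le1$. With $u_\Psi=\tanh(x/\lambda)$,
$$J(x)=\int_{|x|}^1\coth(2y/\lambda)\,dy=\frac\lambda2\log\frac{\sinh(2/\lambda)}{\sinh(2|x|/\lambda)}.$$
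It follows that $|\{J>1+s\}|\ge\frac\lambda3e^{-2s/\lambda}$ for $s\ge0$. Both the exponent and the factor $\lambda$ in (9) are attained.

### 6.3. Two Dimensional System

Consider
$$\dot x=1,\quad\dot y=u,\qquad\Omega=(-4,1)\times(0,1),\quad h=x,\quad q=1+y,$$
with $\Omega$ described by its four linear inequalities. Near-optimal trajectories descend to the wall $y=0$ and follow it.

Clipping $y$ to $[2r,1-2r]$, and prolonging the trajectory by a time $O(r)$, raises the cost by $O(r)$. This applies to all initial states outside a set of area $O(r)$. Hence $\pi_M(r)=O(r)$, and (12) gives the rate $\lambda^{2/3}$.

**Proposition 14.** *For this system there is $c>0$ such that $\liminf_d\mathcal R_5(\Psi^d)\ge c\lambda^{2/3}$ for all small $\lambda$. The same holds for every offset $r\in[0,1/10]$.*

*Proof.* *The desirability function.* Let $H=-\frac{\lambda^2}2\partial_y^2+y$ on $(0,1)$ with Dirichlet conditions, and put $t=\lambda-x$. In the interior of $K_\lambda$,
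$$\Psi^*=e^{-t/\lambda}e^{-tH/\lambda}1.$$
Indeed, the parabolic maximum principle bounds every subsolution by the right side. Conversely, replace the initial datum by $\eta\in C_c^\infty(0,1)$ with $0\le\eta\le1$, and multiply by a nondecreasing cutoff in $x$ that vanishes at $x=-4$. This gives subsolutions that approach the right side.

*The boundary layer.* Let $u^*=\lambda\partial_y\log\Psi^*$. We claim that, for some $c_1>0$ and all small $\lambda$,
$$y+\tfrac12(u^*)^2\ge2c_1\lambda^{2/3}\quad\text{for }-2\le x\le-1,\ 0<y<1.\tag{18}$$

Substitute $y=\lambda^{2/3}z$, $s=t\lambda^{-1/3}$ and $L=\lambda^{-2/3}$. Then $tH/\lambda=sH_L$, where $H_L=-\frac12\partial_z^2+z$ on $(0,L)$, and $s\ge\sqrt L$.

By the min-max principle, the first two eigenvalues of $H_L$ converge as $L\to\infty$ to those of the Dirichlet Airy operator on $(0,\infty)$, which are distinct. The positive normalized ground states $\varphi_L$ converge in $L^2$ to its ground state $\varphi$. The eigenvalue equation improves this to convergence in $C^1[0,1]$. Moreover $\varphi(0)=0<\varphi'(0)$, and $\langle1,\varphi_L\rangle$ is bounded away from zero.

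Let $E_L$ be the lowest eigenvalue and
$$R_L=e^{-s(H_L-E_L)}1-\langle1,\varphi_L\rangle\varphi_L.$$
The spectral gap gives $\|R_L\|_2+\|H_LR_L\|_2\le C\sqrt L\,e^{-s/C}$. Hence $R_L\to0$ in $C^1[0,1]$, uniformly for $s\ge\sqrt L$. There is therefore a fixed $z_0>0$ with $\partial_z\log\Psi^*\ge1$ on $(0,z_0]$. Since $u^*=\lambda^{1/3}\partial_z\log\Psi^*$, (18) holds with $2c_1=z_0\wedge\frac12$.

*Passage to the hierarchy.* Fix $\lambda$. The functions $e_d=\Psi^*-\Psi^d\ge0$ tend to zero in $L^1$ and satisfy $\lambda\mathcal Le_d\le2e_d$. Thus $b_d=\log(1+e_d)$ satisfies
$$\frac\lambda2(\partial_yb_d)^2\le\frac2\lambda e_d-\mathcal Lb_d.$$
Integration against nonnegative test functions shows that $\partial_yb_d\to0$ in $L^2_{\rm loc}$. Consequently $u_{\Psi^d}\to u^*$ in measure.

By (18), the part of the strip $-2\le x\le-1$ where $\Psi^d>0$ and $y+\frac12u_{\Psi^d}^2<c_1\lambda^{2/3}$ has area tending to zero. Let $T_d$ be the time that the closed loop spends there, as a function of its initial state. Since $\Psi^d\to\Psi^*>0$ in measure, (8) shows that $T_d\to0$ in measure.

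*The cost.* Start at $(x_0,y_0)\in(-4,-3)\times(0,\frac12)$, and let $t_0=\sqrt{2y_0}\le1$. The path $\bar y(t)=\frac12(t_0-t)^2$ satisfies $\ddot{\bar y}=1$ and $\dot{\bar y}(t_0)=0$. It therefore minimizes the convex functional $\int_0^{t_0}(y+\frac12\dot y^2)dt$ with free endpoint, and the minimum is $t_0^3/3$.

Following this path and then staying arbitrarily close to the wall shows that $V^0\le-x_0+t_0^3/3\le13/3$. The closed loop crosses the strip after time $t_0$, so
$$J\ge-x_0+t_0^3/3+c_1\lambda^{2/3}(1-T_d).$$
Integration over the initial states proves the claim.

An offset $r\le1/10$ only translates the variables, shortens the intervals and adds $r$ to $q$. The bound on $V^0$ becomes $4(1+r)+1/3<5$, and the same proof applies. ∎

## 7. Conclusion

Under Assumption 1 and the stated conditions on $\lambda$, a subsolution of the divergence-form linear HJB equation certifies its controller for every gain and noise level with $2\kappa\ge\max\{1,\theta\}$. On the noise-free plant, dropping the trace condition costs only a null set of initial states. The controllers of the SOS hierarchy are asymptotically optimal for that plant in the truncated mean, with the sharp rate $\lambda^{2/3}$ for almost every small offset of the boundaries.

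Several questions remain. The degree needed at a given $\lambda$ has not been estimated, and the exponential smallness of $\Psi^*$ is likely to make (5) poorly conditioned. The controllers are unbounded near $\{\Psi=0\}$, so input constraints need a further idea. Finally, Theorem 12 scales all noise channels by one factor, and the margins for channel-dependent errors are not determined here.
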